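# When does one-at-a-time module criticality certify generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterji, Neyshabur and Sedghi score a trained network by moving one module at a time towards its initialization and summing the resulting *module criticalities*. Their generalization bound concerns a different quantity, in which all modules move together. We ask whether the score that is actually measured bounds the test error.

For gradient descent it does not. We prove that in a wide ReLU network with $d$ modules, rewinding module $i$ removes the fraction $2(d-i)/(d(d-1))$ of each memorized label, whatever the input density. From depth three on, a network trained on random labels therefore has criticality exactly zero. At depth three, the same inputs can carry a learnable labeling whose criticality diverges.

For typical networks the score does bound the test error. For every architecture, the bound holds with the measured score, and with no monotonicity assumption, for most networks that fit the data.

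## 1 Introduction

Which parts of a trained network hold what it has learned, and can inspecting them tell us whether it generalizes? A simple probe, due to Zhang, Bengio and Singer (2022), resets one module to its initial value and records the damage. Many modules can be reset at almost no cost. Since an initial value carries no information about the data, this suggests that the network is simpler than its size indicates.

Chatterji, Neyshabur and Sedghi (2020), henceforth CNS, turned this probe into a complexity measure. A module has low criticality if it can be moved far towards initialization, under substantial noise, while the training error stays small. The *network criticality* $\mu_\epsilon$ is the sum over modules. CNS found that it ranks architectures better than several earlier measures and separates true labels from corrupted ones. It was later used to study transfer learning (Neyshabur, Sedghi and Zhang, 2020). Their PAC-Bayesian bound, however, uses a joint version $\mu'_\epsilon$, and it assumes that perturbing the network cannot lower its test error. To our knowledge, it has not been asked whether $\mu_\epsilon$ itself bounds the test error.

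Earlier evidence about rewinding is mostly experimental. Zhang et al. (2022) observed that modules which can be reset separately often cannot be reset together. Stephenson et al. (2021) located memorization in the last layers, whereas Maini et al. (2023) found most layers, including the last ones, redundant for it. The closest theory is that of Dandi and Jacot (2021). They split the neural tangent kernel (Jacot et al., 2018) by layer and showed that early layers give more weight to high frequencies. This concerns the kernels, and does not determine what a rewound network predicts on labels it has interpolated.

In Section 2 we determine these predictions. The share of a memorized label held by a module is proportional to the number of ReLU layers above it. Any one module below the output layer then suffices to retain every random label. Thus $\mu_\epsilon$ can vanish at chance-level test error, and it can rank random labels ahead of true ones.

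In Section 3 we show that the sum over modules is nevertheless a valid bound for a typical network that fits the data. Existing single-draw PAC-Bayesian bounds (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020) involve the normalizing constant of the posterior. Viallard et al. (2024) control it through an independent draw from the prior, and Maurer, Mirzaei and Pontil (2026) by integrating over temperatures. We control it using only one-module changes of the network in hand.

**Notation.** The training set $S=\{(x_a,y_a)\}_{a\le m}$ is drawn i.i.d. from $D$. The training and test errors are $\mathcal L_S$ and $\mathcal L_D$, with ties counted as errors. We write $[d]=\{1,\dots,d\}$, and $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

## 2 Towards understanding one-at-a-time rewinding

### 2.1 Setting

A network $f_\Theta$ has modules $\Theta=(\theta_1,\dots,\theta_d)$, where $d\ge2$ and $\theta_i$ has $k_i$ parameters. The initial and final values are $\Theta^0$ and $\Theta^F$, and $\theta_i^\alpha=(1-\alpha)\theta_i^0+\alpha\theta_i^F$. For $I\subseteq[d]$, let $\Theta^{[I]}$ be $\Theta^F$ with the modules in $I$ rewound to initialization.

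**Definition 2.1 (CNS).** Call $(\alpha,\sigma)\in[0,1]\times(0,1]$ *admissible* for module $i$ if
$$\mathbb E_{u\sim\mathcal N(0,\sigma^2\mathrm{Id})}\,\mathcal L_S\big(f_{\theta_i^\alpha+u,\,\Theta^F_{-i}}\big)\le\epsilon .$$
Its cost is $c_i(\alpha,\sigma)=\alpha^2\|\theta_i^F-\theta_i^0\|_{\rm Fr}^2/\sigma^2$. The module criticality $\mu_{i,\epsilon}$ is the infimum of the cost over admissible pairs, and $\mu_\epsilon=\sum_i\mu_{i,\epsilon}$.

The joint quantity $\mu'_\epsilon$ instead requires error at most $\epsilon$ when all modules are perturbed at once. Under their assumption, and up to logarithmic terms, CNS bound the test error by $\epsilon+\sqrt{\mu'_\epsilon/4m}$.

The rest of this section uses the following model.

**Data.** Inputs lie on the unit sphere $\mathbb S^p$, with $p\ge2$. Their density is bounded above and below by positive constants. Labels are $\pm1$, and $\eta(x)=\mathbb E[y\mid x]$. We assume $\|\eta_{>J}\|_2=O(J^{-\beta})$ for some $\beta>0$, where $\eta_{>J}$ is the part of $\eta$ in spherical harmonics of degree above $J$. By Lipschitz approximation, this covers Hölder functions and indicators of caps.

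**Network.** The hidden layers have width $n$, and
$$\phi_0=\frac{(x,1)}{\sqrt2},\qquad z_i=\theta_i\phi_{i-1},\qquad \phi_i=\sqrt{2/n}\,\max(z_i,0),\qquad f_\Theta(x)=z_d\in\mathbb R .$$
All initial weights are independent standard Gaussians. We take $n=m^\chi$, where $\chi$ is any fixed integer above an absolute constant.

**Training.** We run gradient descent to convergence on $\frac12\sum_a(f_\Theta(x_a)-\gamma y_a)^2$, with step size $1/(dm)$. The target scale $\gamma=\log m$ makes the labels dominate the random initial outputs.

We fix $p,d,D,\chi$ and let $m\to\infty$. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

### 2.2 What rewinding removes

Define the shares
$$s_i=\frac{2(d-i)}{d(d-1)},\qquad i\in[d].$$
They sum to one and decrease linearly to $s_d=0$.

**Theorem 2.2 (Rewinding law).** There are compact operators $T_1,\dots,T_d$ on $L^2(\mathbb S^p)$, depending only on $p$ and $d$, such that for every $I\subseteq[d]$,
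$$\frac1\gamma f_{\Theta^{[I]}}(x_a)=\Big(1-\sum_{i\in I}s_i\Big)y_a-\sum_{i\in I}(T_i\eta)(x_a)+e_a,\qquad \frac1m\sum_ae_a^2\to0 .$$
If $\eta=0$, then $\max_a|e_a|\to0$.

The operators are given in Lemma A.1. The function $T_i\eta$ depends on the distribution and not on the sample. Hence the realized label $y_a$ enters only through the first term, and module $i$ holds the fraction $s_i$ of it.

The intuition is that an isolated label is fitted by the cusp of the tangent kernel on its diagonal. The gradient for module $i$ passes through $d-i$ layers of ReLU gates, and each layer contributes the same cusp. The main step of the proof, Proposition A.3, shows that the remaining smoother part is negligible at every training point, although the kernel matrix is badly conditioned.

### 2.3 What network criticality fails to detect

**Theorem 2.3 (Random labels).** Let $\eta=0$, so that every predictor has test error at least $1/2$.

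1. With high probability, $\mathcal L_S(f_{\Theta^{[I]}})=0$ for every $I$ that omits at least one of $1,\dots,d-1$.
2. If $d\ge3$ and $\epsilon>0$ is fixed, then with high probability $(0,1/n)$ is admissible for every module. In particular, $\mu_\epsilon=0$.
3. For $I=[d-1]$, we have $\mathcal L_S(f_{\Theta^{[I]}})\to1/2$.

By part 3, the first module is critical when $d=2$. So three is exactly the depth from which every single rewinding is harmless. By part 1, rewinding as many as $d-2$ modules together does not reveal the memorization either.

The measure can also order true and random labels incorrectly.

**Theorem 2.4 (Reversal).** Let $d=3$. There are a cap $A$, an input density giving $A$ mass $1/2$, and $\epsilon_0>0$ with the following property. If $y=-1$ on $A$ and $y=1$ elsewhere, then:

1. $\mathcal L_D(f_{\Theta^F})\to0$;
2. with high probability, rewinding the first module raises the training error to at least $0.49$;
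3. $\mu_\epsilon\to\infty$ for every fixed $\epsilon\in(0,\epsilon_0)$.

This task is balanced and linearly separable. Replacing its labels by coin flips, with nothing else changed, sends the test error to at least $1/2$ and the criticality to zero. Neither theorem contradicts the CNS bound in terms of $\mu'_\epsilon$. The proofs are in Appendices A–C.

## 3 Generalization bounds for typical networks

We now allow any measurable family $f_\Theta$ and any distribution $D$. Fix a prior $P=P_1\times\dots\times P_d$ independently of $S$. Let $\Theta^F$ be drawn from a posterior $Q_S$ whose density with respect to $P$ is proportional to some $w_S\ge0$. Nothing is claimed for training sets on which $w_S$ cannot be normalized.

### 3.1 A single-draw PAC-Bayesian bound

Define the *resampling criticality* of module $i$ by
$$\nu_i(\Theta)=\log\frac{w_S(\Theta)}{\mathbb E_{\theta'\sim P_i}\,w_S(\theta',\Theta_{-i})}.$$
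It involves no normalizing constant and changes only one module. If $w_S$ is the indicator of fitting the data, then $e^{-\nu_i}$ is the probability that the fit survives redrawing module $i$.

**Theorem 3.1.** With probability at least $1-\delta$ over $S$ and $\Theta^F\sim Q_S$,
$$\mathrm{kl}\big(\mathcal L_S(f_{\Theta^F})\,\big\|\,\mathcal L_D(f_{\Theta^F})\big)\le\frac{\sum_i\nu_i(\Theta^F)+d\log\frac1\delta+\log(m+1)}{m}.$$

The proof, in Appendix D, combines the single-draw argument with the functional Loomis–Whitney inequality. In this generality, the order of the term $d\log(1/\delta)$ cannot be improved (Remark D.1).

### 3.2 The bound in terms of network criticality

To recover Definition 2.1, we use Gaussians centered at $\Theta^0$ over a grid of variances, as in Langford and Caruana (2002) and CNS:
$$P_i=\sum_{j\ge0}\frac{1}{(j+1)(j+2)}\,\mathcal N\big(\theta_i^0,\,e^{-j/k_i}\mathrm{Id}\big).$$

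**Corollary 3.2.** Let $\epsilon\in(0,1)$ with $\epsilon m$ an integer, and draw $\Theta^F$ from $P$ conditioned on $\mathcal L_S\le\epsilon$. With probability at least $1-\delta$, for all pairs $(\alpha_i,\sigma_i)$ that are *separately* admissible,
$$\mathcal L_D(f_{\Theta^F})\le\epsilon+\sqrt{\frac{\sum_ic_i(\alpha_i,\sigma_i)}{4m}}+\sqrt{\frac{\Lambda}{m}},$$
where
$$\Lambda=(d+1)\log(m+1)+d\log\frac1\delta+\frac d2+2\sum_i\log\big(2+k_i\log\sigma_i^{-2}\big).$$

At minimizing pairs, this reads
$$\mathcal L_D(f_{\Theta^F})\le\epsilon+\sqrt{\mu_\epsilon/4m}+\widetilde O\big(\sqrt{d/m}\big).$$
This is the CNS bound with the same leading constant and with $\mu_\epsilon$ in place of $\mu'_\epsilon$. It applies to the unperturbed network and needs no monotonicity assumption. A module that can be fully rewound costs only logarithmic terms, whether or not it can be rewound together with others.

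The two sections can be compared on the same problem. Take the architecture and random labels of Theorem 2.3, with $d\ge3$, $\epsilon<1/2$ and noise levels $\sigma_i\ge1/n$. A typical network with training error at most $\epsilon$ has total cost at least $(1-2\epsilon)^2m-o(m)$. The network found by gradient descent has total cost zero.

## 4 Conclusion

Whether network criticality certifies generalization depends on how the network was obtained. It does so for typical networks that fit the data, in any architecture. Gradient descent can instead store a scaled copy of each label in several modules, so that every one-module test passes.

The rewinding law is asymptotic in fixed input dimension, and we proved it for wide networks trained with the square loss. This suffices to rule out a general bound in terms of $\mu_\epsilon$, but it does not dispute the correlations that CNS measured. Determining the shares when features change during training remains open.

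# Appendix

In Appendices A–C, constants $c,C>0$ may depend on $p,d,D,\chi$. The norm $\|\cdot\|_2$ refers to the uniform probability measure on the sphere. We write $X=(x_a)_a$, $\|g\|_D^2=\mathbb E_Dg(x)^2$ and $\|g\|_m^2=\frac1m\sum_ag(x_a)^2$.

## A The rewinding matrices

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. Put
$$\Sigma_0=\frac{1+\langle x,x'\rangle}2,\quad \Sigma_j=\kappa_1(\Sigma_{j-1}),\quad K_i=\Sigma_{i-1}\prod_{j=i}^{d-1}\kappa_0(\Sigma_{j-1}),\quad K=\sum_iK_i .$$
Here $K_i$ is the tangent kernel of module $i$. The power series of $\kappa_0$ and $\kappa_1$ have nonnegative coefficients. So $K_i=\Psi_i(\Sigma_0)$ for a series $\Psi_i$ with nonnegative coefficients and $\Psi_i(1)=1$.

Let $\lambda_{i,\ell}\ge0$ and $\lambda_\ell$ be the eigenvalues of $K_i$ and $K$ on the harmonics of degree $\ell$. That space has dimension $N_\ell\le C(1+\ell)^{p-1}$. The first estimate below follows the method of Bietti and Bach (2021) and Chen and Xu (2021).

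**Lemma A.1.** We have $\lambda_\ell\asymp(1+\ell)^{-p-1}$ and
$$t_{i,\ell}:=\lambda_{i,\ell}/\lambda_\ell-s_i=O\big((1+\ell)^{-2}\big).$$
We define $T_i$ to multiply the harmonics of degree $\ell$ by $t_{i,\ell}\in[-1,1]$.

*Proof.* Let $t=\|x-x'\|$ and $\Sigma_j=\cos\varphi_j$. Then $\varphi_0=2\arcsin(t/\sqrt8)$ is analytic on $[0,2]$, with slope $1/\sqrt2$ at zero. Also
$$\kappa_1(\cos\varphi)=\cos\varphi+\frac{\sin\varphi-\varphi\cos\varphi}{\pi}=1-\frac{\varphi^2}2+O(\varphi^3).$$
Hence $\varphi_j=2\arcsin\sqrt{(1-\Sigma_j)/2}$ is an analytic function of $\varphi_{j-1}\in[0,\pi/2]$, with value zero and slope one at zero. It follows that $K_i$ is an analytic function of $t\in[0,2]$, and
$$K_i=1-\frac{d-i}{\pi\sqrt2}\,t+O(t^2).$$

By a classical Funk–Hecke computation (see Baxter and Hubbert, 2001), the kernel $t^k$ has eigenvalues $c_{p,k}(-k/2)_\ell/(p+k/2)_\ell$. Here $c_{p,k}>0$ and $(\cdot)_\ell$ is the rising factorial. For $\ell\ge2$ these eigenvalues vanish if $k\in\{0,2\}$, are negative of order $\ell^{-p-1}$ if $k=1$, and are $O(\ell^{-p-3})$ if $k\ge3$.

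Expand $K_i$ in $t$ to an even order $N\ge p+3$. The remainder is $C^N$ on the sphere, so applying $\Delta^{N/2}$ shows that its eigenvalues are $O(\ell^{-N})$. Therefore
$$\lambda_{i,\ell}=(d-i)\,\bar\lambda_\ell+O(\ell^{-p-3}),\qquad\bar\lambda_\ell\asymp\ell^{-p-1},$$
with $\bar\lambda_\ell$ independent of $i$.

It remains to check that every $\lambda_\ell$ is positive. Because of its cusp, $K$ is not a polynomial in $\Sigma_0$. So all its coefficients as a series in $\langle x,x'\rangle$ are positive, and $\langle x,x'\rangle^\ell$ has a positive eigenvalue in degree $\ell$. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with $\|g\|_{\mathcal H}^2=\sum_\ell\|g_\ell\|_2^2/\lambda_\ell$. Set
$$L=(m/\log^2m)^{1/p},\qquad\tau=L^{-p-1},\qquad\|g\|_*^2=\|g\|_2^2+\tau\|g\|_{\mathcal H}^2 .$$
Let $\mathbf K_i$ and $\mathbf K$ be the Gram matrices on $X$. For $v\in\mathbb R^m$, let $h_v=K(\cdot,X)\mathbf K^{-1}v$ be the interpolant of least $\mathcal H$-norm. Let $\rho_a$ be the distance from $x_a$ to the nearest other input.

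The next lemma uses two known devices: covariance concentration (Caponnetto and De Vito, 2007) and interpolation by bumps (Rakhlin and Zhai, 2019).

**Lemma A.2.**

(a) $\sup_{0\ne g\in\mathcal H}\big|\|g\|_m^2-\|g\|_D^2\big|/\|g\|_*^2\to0$. Consequently, with high probability, all $g\in\mathcal H$ satisfy
$$\|g\|_m\le C\|g\|_*,\qquad \|g\|_*^2\le C\big(\|g\|_m^2+\tau\|g\|_{\mathcal H}^2\big).$$

(b) $\mathbb E[\rho_a^{-1}\mid x_a]\le Cm^{1/p}$, and with high probability $\min_a\rho_a\ge m^{-2/p}/\log m$.

(c) With high probability, all $v$ satisfy $\|h_v\|_{\mathcal H}^2=v^\top\mathbf K^{-1}v\le C\log m\sum_av_a^2/\rho_a$. In particular, $\mathbf K\succeq m^{-2}\mathrm{Id}$.

*Proof.* (a) Let $\Phi(x)$ have coordinates $Y_{\ell j}(x)/\sqrt{1+\tau/\lambda_\ell}$, where the $Y_{\ell j}$ are orthonormal harmonics. By the addition formula,
$$\|\Phi(x)\|^2=B:=\sum_\ell\frac{N_\ell}{1+\tau/\lambda_\ell}\le CL^p+CL^{p+1}\sum_{\ell>L}\ell^{-2}\le\frac{Cm}{\log^2m}.$$
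Let $\Gamma=\mathbb E\,\Phi\Phi^\top$. Then $\operatorname{tr}\Gamma=B$ and $1/2\le\|\Gamma\|\le C$ for large $m$. The supremum in (a) equals $\|\sum_aZ_a\|$, where $Z_a=(\Phi(x_a)\Phi(x_a)^\top-\Gamma)/m$.

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). If the $Z_a$ are independent, centered and symmetric, with $\|Z_a\|\le U$ and $\sum_a\mathbb EZ_a^2\preceq V$, then for $t\ge\|V\|^{1/2}+U/3$,
$$\Pr\Big(\Big\|\sum_aZ_a\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).$$
It applies here by truncating $\Phi$ and passing to the limit. With $U=B/m$ and $V=B\Gamma/m$, the right side is at most $16B\exp(-ct^2\log^2m)\to0$ for each fixed $t<1$. The consequences follow from $\|g\|_D\asymp\|g\|_2$.

(b) We have $\Pr(\rho_a<r\mid x_a)\le Cmr^p$. Integrating, using $p\ge2$, gives the first claim. A union bound gives the second.

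(c) Suppose first that $v_a=0$ unless $\rho_a\ge q$, where $q\le2$. Fix a smooth $\psi$ supported in the open ball of radius $1/2$, with $\psi(0)=1$. The function $F(x)=\sum_av_a\psi((x-x_a)/q)$ interpolates $v$, and its summands have disjoint supports. Thus
$$\|F\|_2^2\le Cq^p\|v\|^2,\qquad\|(1-\Delta)^pF\|_2^2\le Cq^{-3p}\|v\|^2.$$
Hölder's inequality on the harmonic coefficients gives
$$\|F\|_{\mathcal H}^2\le C\sum_\ell(1+\ell)^{p+1}\|F_\ell\|_2^2\le C\|v\|^2/q .$$
In particular every $v$ can be interpolated, so $\mathbf K$ is invertible.

For general $v$, use (b) to split the indices into $O(\log m)$ groups on which $q\le\rho_a<2q$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

Define the *rewinding matrix* $M_i=\mathbf K_i\mathbf K^{-1}$. Since $(T_i+s_i)K(\cdot,x')=K_i(\cdot,x')$,
$$\big((M_i-s_i\mathrm{Id})v\big)_a=(T_ih_v)(x_a).\tag{1}$$

**Proposition A.3.**

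(a) With high probability, every row of $M_i-s_i\mathrm{Id}$ has Euclidean norm at most $m^{-1/(3p)}$.

(b) $\|T_ih_{\eta(X)}-T_i\eta\|_m\to0$ and $\|h_{\eta(X)}-\eta\|_2\to0$. With high probability, $\|h_{\eta(X)}\|_*\le2$.

*Proof.* (a) By Cauchy–Schwarz and the addition formula, every $g\in\mathcal H$ satisfies
$$\frac{\sup_x|T_ig(x)|^2}{\|g\|_*^2}\le\sum_\ell\frac{N_\ell\,t_{i,\ell}^2}{1+\tau/\lambda_\ell}\le C\sum_{\ell\le L}(1+\ell)^{p-5}+CL^{p+1}\sum_{\ell>L}\ell^{-6}\le CL^{p-2}.$$
By Lemma A.2, $\|h_v\|_*^2\le C(m^{-1}+\tau m^{2/p}\log^2m)\|v\|^2$ for all $v$. Multiplying the two bounds gives
$$\sup_x|T_ih_v(x)|^2\le Cm^{-1/p}\log^5m\;\|v\|^2 .$$
Now apply (1).

(b) Let $J=\sqrt L$, $\bar\eta=\eta-\eta_{>J}$ and $v=\eta_{>J}(X)$. By the assumption on $\eta$ and Lemma A.2(b),
$$\mathbb E\|v\|^2\le CmJ^{-2\beta},\qquad\mathbb E\sum_av_a^2/\rho_a\le Cm^{1+1/p}J^{-2\beta}.$$
We have $\tau m^{1+1/p}\le\log^3m$, while $J$ grows polynomially. Lemma A.2 and Markov's inequality therefore give $\|h_v\|_*\to0$.

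The function $h_{\bar\eta(X)}-\bar\eta$ vanishes on $X$. Its $\mathcal H$-norm is at most $\|\bar\eta\|_{\mathcal H}$, because interpolation is an orthogonal projection in $\mathcal H$. Since $\tau\|\bar\eta\|_{\mathcal H}^2\le C(J/L)^{p+1}\to0$, Lemma A.2(a) shows that its $*$-norm tends to zero.

Hence $\|h_{\eta(X)}-\bar\eta\|_*\to0$ and $\|\bar\eta\|_*\le1+o(1)$, which gives the last two claims. For the first, $T_i$ is a contraction for $\|\cdot\|_*$, so $\|T_i(h_{\eta(X)}-\bar\eta)\|_m\to0$. Finally, $\mathbb E\|T_i\eta_{>J}\|_m^2\le C\|\eta_{>J}\|_2^2\to0$. ∎

## B Reduction from finite width

This is a standard linearization argument (Allen-Zhu et al., 2019; Arora et al., 2019), which we need for rewound networks.

We allow any unit vector $\bar x$ in the role of $\phi_0$, and put $K_i(\bar x,\bar x')=\Psi_i(\langle\bar x,\bar x'\rangle)$. We also allow the first layer to have $p+2$ extra Gaussian columns, acting on coordinates where all training inputs vanish. These columns do not affect training.

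**Lemma B.1.** Let $\mathcal X$ be a set of at most $n^3$ unit vectors that contains the training inputs and is independent of $\Theta^0$. With high probability, gradient descent converges, and for all $I$ and all $\bar x\in\mathcal X$,
$$f_{\Theta^{[I]}}(\bar x)=f_{\Theta^0}(\bar x)+\sum_{i\notin I}K_i(\bar x,X)\mathbf K^{-1}\big(\gamma y-f_{\Theta^0}(X)\big)+O(1/m).\tag{2}$$
The terms involving $f_{\Theta^0}$ are uniformly $O(\sqrt{\log m})$. Moreover, $\|\Theta^F-\Theta^0\|\le m^4$, and $\|\nabla f_\Theta(\bar x)\|\le C$ whenever $\|\Theta-\Theta^0\|\le n^{1/8}$.

*Proof.* **Initialization.** For two fixed unit vectors and large $n$, with probability at least $1-n^{-10}$,
$$\big|\langle\nabla_{\theta_i}f_{\Theta^0}(\bar x),\nabla_{\theta_i}f_{\Theta^0}(\bar x')\rangle-K_i(\bar x,\bar x')\big|\le n^{-1/5}\quad\text{for all }i.\tag{3}$$
This is Theorem 3.1 of Arora et al. (2019), which is stated for the sum over $i$ and proved for each summand.

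Write $\nabla_{\theta_i}f=b_i\phi_{i-1}^\top$. Here $b_d=1$ and $b_i=D_i\sqrt{2/n}\,\theta_{i+1}^\top b_{i+1}$, where $D_i$ is the diagonal matrix of ReLU gates. With high probability, (3) and the following hold at $\Theta^0$ throughout $\mathcal X$.

- $\|\theta_i\|_{\rm op}\le C\sqrt n$ and $1/2\le\|\phi_i\|\le2$.
- For $i<d$, at most $Cn^{3/4}$ coordinates of $z_i$ are smaller than $n^{-1/4}$ in absolute value. Indeed, given $\phi_{i-1}$, they are i.i.d. Gaussians of variance at least $1/4$.
- The entries of $\sqrt{2/n}\,\theta_{i+1}^\top b_{i+1}$ are $O(\sqrt{\log n/n})$. Indeed, given $\theta_1,\dots,\theta_{d-1}$, they are Gaussians of variance $O(1/n)$.

**Stability of gradients.** Let $\|\Theta-\Theta^0\|\le n^{1/8}$. By forward induction, $z_i$ moves by $O(n^{1/8})$ and $\phi_i$ by $O(n^{-3/8})$. So $O(n^{3/4})$ coordinates of $z_i$ move by at least $n^{-1/4}$, and $O(n^{3/4})$ gates change. By backward induction, $b_i$ moves by $O(n^{-1/8}\sqrt{\log n})$. Thus the gradient is bounded and moves by at most $n^{-1/9}$. Along any segment, $f$ is piecewise polynomial and its increment is the integral of this gradient.

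**Training.** Let $\zeta$ denote quantities of norm at most $m^{C_0}n^{-1/9}$, with $C_0$ absolute. For large $\chi$ these are smaller than any required power of $1/m$.

Let $r_t=f_{\Theta_t}(X)-\gamma y$, and let $G_0$ be the initial Jacobian on $X$. Then $\|r_0\|\le m$ with high probability, and $\|G_0\|\le C\sqrt m$. While the iterates stay in the ball,
$$\Theta_{t+1}-\Theta_t=-\frac{(G_0+\zeta)^\top r_t}{dm},\qquad r_{t+1}=r_t-\frac{(\mathbf K+\zeta)r_t}{dm}.$$
Since $m^{-2}\mathrm{Id}\preceq\mathbf K\preceq dm\,\mathrm{Id}$, the residual contracts by the factor $1-1/(2dm^3)$. Hence $\frac1{dm}\sum_t\|r_t\|\le2m^3$, and the path has length at most $m^4<n^{1/8}$. By induction it never leaves the ball, and it converges.

Put $w=-\frac1{dm}\sum_tr_t$. Summing the two recursions gives $\Theta^F-\Theta^0=G_0^\top w+\zeta$ and $w=-\mathbf K^{-1}r_0+\zeta$. Integrating the gradient from $\Theta^0$ to $\Theta^{[I]}$ and using (3) gives (2).

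**Initial outputs.** Given the hidden weights, $f_{\Theta^0}$ is a centered Gaussian process. By (3), its covariance is within $n^{-1/5}$ of $K_d$. For $u=\mathbf K^{-1}K_i(X,\bar x)$,
$$u^\top\mathbf K_du\le u^\top\mathbf Ku\le K_i(\bar x,\bar x)=1 .$$
The second inequality is a Schur complement bound, using $\mathbf K\succeq\mathbf K_i$. It also gives $\|u\|\le m$. So each term involving $f_{\Theta^0}$ is conditionally Gaussian with bounded variance, and a union bound completes the proof. ∎

## C Proofs of the theorems in Section 2

### C.1 Proof of Theorem 2.2

Since $\sum_iM_i=\mathrm{Id}$, Lemma B.1 gives, uniformly over the coordinates,
$$\gamma^{-1}f_{\Theta^{[I]}}(X)=y-\sum_{i\in I}M_iy+o(1).$$
Write $y=\eta(X)+\xi$. By (1),
$$M_iy=s_iy+(T_ih_{\eta(X)})(X)+(M_i-s_i\mathrm{Id})\xi .$$
Given $X$, the $\xi_a$ are independent, centered and bounded. Proposition A.3(a) and Hoeffding's inequality give, with high probability,
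$$\|(M_i-s_i\mathrm{Id})\xi\|_\infty\le m^{-1/(3p)}\log m.\tag{4}$$
Proposition A.3(b) handles the middle term, which vanishes when $\eta=0$. ∎

### C.2 Proof of Theorem 2.3

**Part 1.** If $I$ omits some $j<d$, then $1-\sum_{i\in I}s_i\ge s_j>0$. By Theorem 2.2, all margins $y_af_{\Theta^{[I]}}(x_a)$ are at least $c\gamma$ with high probability.

**Part 2.** For $d\ge3$, this margin bound applies to every $I=\{i\}$. By the gradient bound in Lemma B.1, noise $u$ causes no error unless $\|u\|\ge c'\gamma$. For $\sigma=1/n$ we have $\mathbb E\|u\|^2=k_i/n^2\le1$. The expected training error is therefore at most $(c'\gamma)^{-2}$, which tends to zero.

**Part 3.** Let $I=[d-1]$. By (2), (4) and $s_d=0$, the outputs are uniformly within $o(1)$ of
$$Z=(\mathrm{Id}-M_d)f_{\Theta^0}(X),$$
which is independent of the labels. Let $u_a$ be row $a$ of $\mathrm{Id}-M_d$. Given $X$ and the hidden weights, $Z_a$ is Gaussian with variance
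$$u_a^\top\mathbf K_du_a+o(1)\ge\lambda_{d,0}(u_a^\top\mathbf 1)^2+o(1).$$
Apply Proposition A.3(b) to the constant function $1$. It shows that $u_a^\top\mathbf 1\to1-\lambda_{d,0}/\lambda_0>0$ in mean square over $a$. Hence all but $o(m)$ outputs have the sign of $Z_a$. The labels are independent fair signs, so the training error tends to $1/2$. ∎

### C.3 Proof of Theorem 2.4

**Multipliers.** For $\sigma\in[0,1]$, let
$$K^\sigma=(\Psi_2+\Psi_3)\big(\Sigma_0/\sqrt{1+\sigma^2}\big).$$
Let $V_\sigma$ multiply degree $\ell$ by the eigenvalue of $K^\sigma$ divided by $\lambda_\ell$. Powers of $\Sigma_0$ are positive semidefinite kernels, so these multipliers lie in $[0,1]$ and decrease in $\sigma$.

We have $V_0=\mathrm{Id}/3-T_1$, so its multipliers tend to $1/3$ as $\ell\to\infty$. For $\sigma>0$ the kernel $K^\sigma$ is smooth, so the multipliers of $V_\sigma$ tend to zero.

Let $\omega_\sigma>0$ be the multiplier of $V_\sigma$ on constants. It is continuous in $\sigma$. Since $\kappa_1(u)>u\kappa_0(u)$ on $[0,1)$, we have $K_1<K_2<K_3$ off the diagonal, and so $\omega_0>2/3$. Fix $\sigma_0\in(0,1]$ with $\omega_{\sigma_0}>2/3$.

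**Choice of the cap.** As $A$ shrinks, the projection of $1_A/\|1_A\|_2$ on each fixed degree tends to zero. Therefore both $\|(V_0-\frac13)1_A\|_2$ and $\|V_{\sigma_0}1_A\|_2$ are $o(\|1_A\|_2)$.

Compare $V_\sigma$ with $V_0$ when $\sigma\le\sigma_0$, and with $V_{\sigma_0}$ otherwise. For a small enough cap this gives a $\vartheta<1/2$ with
$$\|V_\sigma1_A\|_2\le\vartheta\,\omega_\sigma\|1_A\|_2\quad\text{for all }\sigma\in[0,1].\tag{5}$$
Here $\eta=1-2\cdot1_A$, so on $A$,
$$V_0\eta=\omega_0-\tfrac23-2\big(V_0-\tfrac13\big)1_A .$$
By Chebyshev's inequality, we can also arrange that $V_0\eta\ge(\omega_0-\frac23)/2>0$ on 99% of $A$.

Fix such a cap, smaller than a hemisphere. Spread mass $1/2$ uniformly on $A$ and mass $1/2$ uniformly on its complement. The density is then at most $1/(2\|1_A\|_2^2)$.

**Part 1.** Include an independent test input $x$ in $\mathcal X$. Lemma B.1 gives $f_{\Theta^F}(x)/\gamma=h_y(x)+o(1)$. Since $y=\eta(X)$, Proposition A.3(b) gives $\|h_y-\eta\|_2\to0$. So the test error tends to zero.

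**Part 2.** By Theorem 2.2, the rewound outputs divided by $\gamma$ approach $V_0\eta$ in $\|\cdot\|_m$. This function is bounded below by a positive constant on a set of mass $0.495$ where the label is $-1$.

**Part 3.** Let $g_\sigma=V_\sigma h_y=K^\sigma(\cdot,X)\mathbf K^{-1}y$. By Proposition A.3(b), uniformly in $\sigma$, the function $g_\sigma-\omega_\sigma=V_\sigma(h_y-1)$ has bounded $*$-norm and is within $o(1)$ of $-2V_\sigma1_A$ in $L^2$. Lemma A.2(a), the density bound and (5) give, uniformly in $\sigma$,
$$\|g_\sigma-\omega_\sigma\|_m^2\le2\vartheta^2\omega_\sigma^2+o(1).\tag{6}$$

Write the first-layer noise as $\sigma G$, with $G$ standard Gaussian, and use $G$ as the extra columns in Appendix B. By homogeneity,
$$f_{\theta_1^0+\sigma G,\,\Theta^F_{-1}}(x)=\sqrt{1+\sigma^2}\;f_{\Theta^{[\{1\}]}}\Big(\frac{(\phi_0,\sigma\phi_0)}{\sqrt{1+\sigma^2}}\Big).$$
Apply Lemma B.1 to these inputs, for every $x_a$ and every $\sigma\in\{0,1/n,\dots,1\}$. The outputs equal $\gamma\sqrt{1+\sigma^2}\,(g_\sigma(x_a)+o(1))$. By the operator norm bounds they are $O(\sqrt n)$-Lipschitz in $\sigma$, so rounding $\sigma$ to this grid changes them by $o(1)$.

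By (6) and Chebyshev's inequality, for all $\sigma$ at once, at most a fraction $2\vartheta^2+o(1)$ of the outputs are negative. A fraction $1/2+o(1)$ of the labels are negative. So with high probability the training error is at least $\epsilon_0:=1/4-\vartheta^2>0$ for all $\sigma\in[0,1]$. Let $\delta_m$ be the probability over $G$ that this fails, given $S$ and $\Theta^0$. By Markov's inequality, $\delta_m\to0$.

Now let $(\alpha,\sigma)$ be admissible for module 1 at level $\epsilon<\epsilon_0$. Consider the set of first-layer values with training error below $\epsilon_0$. Its mass is at least $1-\epsilon/\epsilon_0$ under $\mathcal N(\theta_1^\alpha,\sigma^2\mathrm{Id})$, and at most $\delta_m$ under $\mathcal N(\theta_1^0,\sigma^2\mathrm{Id})$. The likelihood ratio has second moment $e^{c_1(\alpha,\sigma)}$, so Cauchy–Schwarz gives
$$(1-\epsilon/\epsilon_0)^2\le\delta_m\,e^{c_1(\alpha,\sigma)}.$$
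Hence $\mu_\epsilon\ge\mu_{1,\epsilon}\to\infty$. ∎

## D Proofs of the results in Section 3

We use the functional Loomis–Whitney inequality for a product probability measure (Loomis and Whitney, 1949; Finner, 1992). If each $g_i\ge0$ does not depend on $\theta_i$, then
$$\int\prod_{i=1}^dg_i^{1/(d-1)}\,dP\le\prod_{i=1}^d\Big(\int g_i\,dP\Big)^{1/(d-1)}.$$

**Proof of Theorem 3.1.** Let $q=dQ_S/dP$ and $q_i=\int q\,dP_i$. Then $\nu_i=\log(q/q_i)$ and $\int q_i\,dP=1$. Put
$$A_1=m\,\mathrm{kl}(\mathcal L_S\|\mathcal L_D)-\log q,\qquad A_2=\log q-\sum_i\nu_i .$$
For fixed $\Theta$, each of the $m+1$ values of $\mathcal L_S$ has probability at most $e^{-m\,\mathrm{kl}}$. Hence
$$\mathbb Ee^{A_1}\le\mathbb E_P\mathbb E_S\,e^{m\,\mathrm{kl}}\le m+1 .$$
For each $S$, the Loomis–Whitney inequality gives
$$\mathbb E_{Q_S}e^{A_2/(d-1)}=\int_{q>0}\prod_iq_i^{1/(d-1)}\,dP\le1 .$$
This is an exponential-moment form of Han's inequality, which states that $\mathbb E_{Q_S}A_2\le0$.

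Hölder's inequality with exponents $d$ and $d/(d-1)$ now gives $\mathbb Ee^{(A_1+A_2)/d}\le(m+1)^{1/d}$. By Markov's inequality, with probability at least $1-\delta$,
$$A_1+A_2\le\log(m+1)+d\log(1/\delta).\qquad∎$$

**Proof of Corollary 3.2.** Take $w_S=\mathbf 1[\mathcal L_S\le\epsilon]$ and work on the event of Theorem 3.1. Then $\nu_i=-\log P_i(F_i)$, where
$$F_i=\{\theta:\mathcal L_S(f_{\theta,\Theta^F_{-i}})\le\epsilon\}.$$
Fix an admissible pair $(\alpha_i,\sigma_i)$ with cost $c_i$. Let $R_0$ and $R_1$ be the Gaussians with covariance $\sigma_i^2\mathrm{Id}$ centered at $\theta_i^0$ and $\theta_i^{\alpha_i}$.

Under $R_1$, the number of training errors is an integer with mean at most $\epsilon m$. By Markov's inequality,
$$R_1(F_i)\ge\frac1{\epsilon m+1}\ge\frac1{m+1}.$$
For $r>1$, Hölder's inequality gives $R_1(F_i)\le R_0(F_i)^{1-1/r}e^{(r-1)c_i/2}$. Therefore
$$-\log R_0(F_i)\le\frac r{r-1}\log(m+1)+\frac{rc_i}2 .$$
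Let $j=\lfloor k_i\log\sigma_i^{-2}\rfloor$, so that $\sigma_i^2\le e^{-j/k_i}\le e^{1/k_i}\sigma_i^2$. Comparing Gaussian densities gives $P_i\ge e^{-1/2}(j+2)^{-2}R_0$.

Summing over $i$ and optimizing over $r$,
$$\sum_i\nu_i\le\Big(\sqrt{\tfrac12\textstyle\sum_ic_i}+\sqrt{d\log(m+1)}\Big)^2+\frac d2+2\sum_i\log\big(2+k_i\log\sigma_i^{-2}\big).$$
Insert this into Theorem 3.1. Pinsker's inequality and $\mathcal L_S(f_{\Theta^F})\le\epsilon$ give the result, after using $\sqrt{u+v}\le\sqrt u+\sqrt v\le\sqrt{2(u+v)}$. ∎

**Remark D.1 (The confidence term).** Let $2^b\ge d\ge3$, and let each module be a uniform element of the field with $2^b$ elements. Take a Reed–Solomon code of length $d$, dimension $d-2$ and distance three. Identify its codewords with the labelings of $N=b(d-2)$ points. Let $f_\Theta$ be the labeling of the codeword within Hamming distance one of $\Theta$, and zero if there is none.

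Let $D$ be uniform on the $N$ points with any fixed labeling. Take $m=\lfloor N/2\rfloor$, and condition the prior on zero training error. The draw is a codeword with probability at least $4^{-b}$, and then every $\nu_i$ is zero. Independently, with probability at least $1/2$, it mislabels at least half of the unseen points.

So with probability at least $\delta=4^{-b}/2$, we have $\sum_i\nu_i=0$, $\mathcal L_S=0$ and $\mathcal L_D\ge1/4$, while $m\asymp d\log(1/\delta)$.
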